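\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{palatino,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\mean}{mean}

\begin{document}

\title{\Large Estimating the Value of Targeted Marketing with Constraints:\\ A Sharp $\log^*$ Minimax Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Firms choose targeting policies by solving large linear programs whose profit coefficients are estimated with error. We ask how accurately the true optimal profit can be recovered from one noisy estimate of each coefficient. Without constraints, the best error per decision variable is known to vanish at a nearly logarithmic rate. We determine the worst-case minimax error under constraints, up to absolute constants, as a function of the number of variables, the number of constraints, the slack in the constraints, and the noise level. With $W$ variables, $O(W)$ constraints, and fixed slack and noise, the error is $\Theta(1/\log^*W)$. Consistent estimation is therefore possible, but accuracy $\varepsilon$ requires a number of customers equal to a tower of twos of height $\Theta(1/\varepsilon)$. Without slack, or with $W\log\log\log W$ constraints, no estimator improves on the in-sample optimum by more than a constant factor in the worst case. The lower bounds are attained by targeting problems with similarity (fairness) constraints. In contrast, volume constraints on disjoint segments always permit a polylogarithmic rate.

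\medskip
\noindent\emph{\textbf{Keywords}}: Targeting, linear programming, fairness, optimizer's curse, minimax estimation
\end{abstract}

\section{Introduction}\label{sec:intro}

Before a firm invests in personalization, it wants to know what personalization is worth. The usual procedure is to estimate the profit from each marketing action for each customer, optimize using these estimates, and report the optimal value. This number is too high on average, because the optimizer favors actions whose profits were overestimated (Smith and Winkler 2006). Adding customers need not reduce the bias, since each new customer brings new unknowns.

Lu, Simester and Zhu (2023), hereafter LSZ, formulate the optimization step as a linear program with two kinds of managerial constraints. \textit{Volume} constraints bound how much marketing a segment receives. \textit{Similarity} constraints bound how differently two segments are treated. LSZ show that a first-order method solves such programs with millions of customers, and they use the optimal values to measure the gain from personalizing at the individual level. They find that similarity constraints are much harder for solvers than volume constraints, and they leave estimation error for future research.

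We ask whether the true optimal value of such a program can be learned from the estimates. Without constraints it can. Although no single profit is learned accurately, the bias can be removed in aggregate, and with $W$ decision variables the error per variable is of order $\log\log W/\log W$ (Cai and Low 2011). One might expect constraints to change only the power of the logarithm.

We show that the effect is far larger, and we determine it up to absolute constants. Suppose there are $L\ge W$ constraints, some policy satisfies all of them with slack $\gamma$, and each estimate has standard error $\sigma$. Our main result is that the worst-case minimax error per variable is of order
\begin{equation}\label{eq:rate}
\min\Big\{\sigma,\ \frac{1}{\gamma\ell}\Big\},\qquad\text{where}\quad \ell=1+\big(\log^*W-\log^*(L/W)\big)^+ .
\end{equation}
Here $\log^*t$ is the number of times $\log_2$ must be applied to $t$ to reach a value of at most one.

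The in-sample optimum has error at most $\sigma$, so \eqref{eq:rate} identifies when it can be improved. If the number of constraints is linear and the slack is fixed, the bias can always be removed, but only at the rate $1/\log^*W$. If there is no slack, consistent estimation is impossible in the worst case. The same is true if the number of constraints per variable grows like any fixed iterate of the logarithm.

Two further results locate the difficulty. In the exact formulation of LSZ, with disjoint segments and three actions, the lower bound for a linear number of constraints holds up to a factor of $\log\log^*W$. If the similarity constraints are removed, the error falls to a negative power of $\log W$. The computational contrast that LSZ observed therefore has a statistical counterpart.

Section~\ref{sec:review} reviews related work and Section~\ref{sec:problem} sets up the problem. Section~\ref{sec:theory} presents the estimator and the theorems. Section~\ref{sec:econ} draws implications for measuring the value of personalization, and Section~\ref{sec:conclusion} concludes. The theorems are proved in the Appendix.

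\section{Related Literature}\label{sec:review}

Our question comes from the literature on targeting, our benchmark from functional estimation, and several of our tools from theoretical computer science.

\subsection{Targeting with Estimated Profits}

We use the ``small-data, large-scale'' model of Gupta and Rusmevichientong (2021), in which each objective coefficient has one estimate of fixed precision. Ito, Yabe and Fujimaki (2018) and Gupta, Huang and Rusmevichientong (2024) correct the in-sample performance of a trained policy. Their target is the profit that this policy earns. Ours is the profit of the best feasible policy, which is needed to judge how much a policy leaves unearned. Kong, Valiant and Brunskill (2020) show that an optimal value can be estimated when a good policy cannot be learned, in linear contextual bandits without coupling constraints. Sun (2021) and Viviano and Bradic (2024) study policy learning under budget and fairness requirements.

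\subsection{Estimation of Nonsmooth Functionals}

Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011) estimate the $\ell_1$ norm of a signal in Gaussian noise, which is the unconstrained case of our problem. We follow them in using unbiased estimates of approximating polynomials for upper bounds, and pairs of nearly indistinguishable priors for lower bounds. Related results concern total variation distance (Valiant and Valiant 2011), transport distances (Niles-Weed and Rigollet 2022, Kato and Wang 2026), and monotonicity over partial orders (Aliakbarpour et al.\ 2019). The lower bounds in these papers leave room for a logarithmic gain over the plug-in approach. We know of no earlier problem of this type whose minimax rate has been shown to be governed by $\log^*$.

\subsection{Tools from Combinatorics and Complexity}

Our upper bound searches a rapidly growing sequence of scales for one that carries little mass. This device comes from strong regularity lemmas (Alon et al.\ 2000). The tower that it produces turns out to be necessary, as Gowers (1997) showed for Szemer\'edi's lemma. Estimating an optimum by unrolling a few rounds of a local algorithm is an idea of Parnas and Ron (2007).

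Our lower bound uses three known ingredients: the collision problem (Aaronson and Shi 2004) in the small-range form of Zhandry (2012), the duality between approximate degree and bounded indistinguishability (Bogdanov et al.\ 2016), and the Ruzsa--Szemer\'edi construction of Fischer et al.\ (2002). We prove the versions that we need. The new step is to combine them into a linear program of linear size that can be composed with itself indefinitely, with a summable loss of profit.

\section{Constraints and Problem Setup}\label{sec:problem}

\subsection{Problem Setup}

There are $I$ customers, $J$ actions, and segments $S_1,\dots,S_K$. Customer $i$ receives action $j$ with probability $x_i^j$, and the incremental profit from that action is $p_i^j$. LSZ's problem of individual personalization with constraints (IPwC) is
\begin{align}
\max_x\quad &\textstyle\sum_{i,j}p_i^jx_i^j\nonumber\\
\text{s.t.}\quad &\textstyle a_k^j\le\sum_{i\in S_k}x_i^j\le b_k^j &&\textbf{(Volume I)}\nonumber\\
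&\textstyle a_k\le\sum_{i\in S_k}c_i^Tx_i\le b_k &&\textbf{(Volume II)}\nonumber\\
&\mean_{i\in S_k}x_i^j\le\lambda^j_{kk'}\mean_{i\in S_{k'}}x_i^j+g^j_{kk'} &&\textbf{(Similarity I)}\nonumber\\
&\mean_{i\in S_k}d_i^Tx_i\le\lambda_{kk'}\mean_{i\in S_{k'}}d_i^Tx_i+g_{kk'} &&\textbf{(Similarity II)}\nonumber\\
&\textstyle\sum_jx_i^j\le M_i,\qquad 0\le x_i^j\le1 &&\textbf{(Targeting, Feasibility)}.\label{eq:ipwc}
\end{align}
A firm may impose any subset of these constraints, and we count only those that it imposes. In LSZ's formulation the segments are disjoint. We also allow overlapping segments, which arise when constraints refer to several customer attributes, and we say which case is meant.

With $W=IJ$, every such problem has the form
\begin{equation}\label{eq:lp}
V(p)=\max\{p^Tx:\ Gx\le h,\ x\in[0,1]^W\}.
\end{equation}
We scale each row $G_l$ so that $\|G_l\|_1\le1$. The constraints have \emph{slack} $\gamma\ge0$ if $Gx^0\le h-\gamma\one$ for some $x^0\in[0,1]^W$. Slack zero just means feasibility. Rows with $h_l>1$ are redundant, so we may assume $|h_l|\le1$.

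The firm knows $(G,h)$. It does not know $p\in[-1,1]^W$, and it observes
\[
\hat p\sim N(p,\sigma^2\,\mathrm{Id}),
\]
with $\sigma\in(0,1]$ known. The minimax error per variable is
\[
\mathcal R(G,h)=\inf_{\hat V}\ \sup_{p\in[-1,1]^W}\ \frac1W\,\E\,\big|\hat V(\hat p)-V(p)\big| .
\]
We write $\mathcal R(W,L,\gamma,\sigma)$ for its supremum over all systems with $W$ variables, at most $L$ rows, and slack $\gamma$. The estimator may be tailored to the constraints and may use unlimited computation.

\subsection{Interpretation of the Assumptions}

The noise model describes a firm that has a separate unbiased estimate for each customer or micro-segment, and does not rely on a parametric model of response. Repeating the experiment a fixed number of times only changes $\sigma$.

Slack is measured on the scale of treatment rates, so it need not shrink as the population grows. In LSZ's application, assigning the five actions to everyone with probabilities $(0.32,0.07,0.07,0.32,0.07)$ gives slack $1/300$, whatever the number of customers. That application has about 10.3 million variables and 2.2 million constraints, and so falls in the class $L=W$.

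\section{Estimator and Theoretical Guarantees}\label{sec:theory}

Since $|V(\hat p)-V(p)|\le\|\hat p-p\|_1$, the in-sample optimum has error at most $\sigma$. To do better, we split the problem according to the size of its shadow prices. If $y\ge0$ is an optimal dual solution of \eqref{eq:lp}, then
\begin{equation}\label{eq:dual}
p^Tx-y^T(Gx-h)\le V(p)\quad\text{for all }x\in[0,1]^W,\qquad\text{and}\qquad\|y\|_1\le W/\gamma,
\end{equation}
where the second claim follows by taking $x=x^0$. Constraints with small prices can be replaced by bounded penalties. Constraints with very large prices are few, so we can enumerate their prices. We need a definition of ``small'' and ``very large'' that leaves little mass in between.

Let $\exp_a$ be the $a$-fold iterate of $t\mapsto2^t$, and let $a$ and $B_0$ be the absolute constants in Lemma~\ref{lem:bounded} of the Appendix. For an integer $R\ge1/\gamma$, define scales
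\[
B_1=\max\{B_0,R,\lceil L/W\rceil\},\qquad B_{r+1}=\exp_{a+1}(B_r).
\]
Fix $r\le R$ and write $B=B_r$, $B'=B_{r+1}$ and $s=BW/B'$. Call a column of $G$ \emph{light}, \emph{medium} or \emph{heavy} according as its $\ell_1$ norm lies in $[0,B]$, $(B,B']$ or $(B',\infty)$. Let $m_l$ be the $\ell_1$ norm of the medium entries in row $l$.

Let $\mathcal Y_r$ be the set of nonnegative integer price vectors with sum at most $BW$ and at most $s$ nonzero entries. Let $\mathcal X_r$ be the set of assignments of values in $\{0,1/R,\dots,1\}$ to the heavy variables. For $\hat y\in\mathcal Y_r$ and $\xi\in\mathcal X_r$, put
\begin{align}
g_l(x)&=G_l^{\rm light}x^{\rm light}+G_l^{\rm heavy}\xi-h_l-m_l-1/R,\nonumber\\
U_{r,\hat y,\xi}(p)&=\max_x\Big\{p^Tx-\hat y^T(Gx-h)-B\sum_lg_l(x)^+\Big\},\label{eq:U}
\end{align}
where the maximum is over $x\in[0,1]^W$ with $\|x^{\rm heavy}-\xi\|_\infty\le1/R$.

\begin{algorithm}[h]
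\caption{Estimating the Optimal Profit}\label{alg}
\begin{algorithmic}
\State \textbf{Input}: constraints $(G,h)$, estimates $\hat p$, noise level $\sigma$, number of scales $R$;
\For{$r\le R$, $\hat y\in\mathcal Y_r$, $\xi\in\mathcal X_r$}
\State Approximate $U_{r,\hat y,\xi}$ by a polynomial, by unrolling projected gradient ascent;
\State Compute the debiased estimate $\hat U_{r,\hat y,\xi}$ of this polynomial (Lemmas~\ref{lem:poly} and~\ref{lem:bounded});
\EndFor
\State \textbf{Output}: $\min_r\min_{\hat y}\max_\xi\hat U_{r,\hat y,\xi}$, clipped to $[-W,W]$.
\end{algorithmic}
\end{algorithm}

Our main theorem states that the better of Algorithm~\ref{alg} and the in-sample optimum is optimal. We interpret $1/0$ as $\infty$.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C,W_0>0$ such that, for all $L\ge W\ge W_0$, $0<\sigma\le1$ and $0\le\gamma\le1/12$, and with $\ell$ as in \eqref{eq:rate},
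\[
c\min\Big\{\sigma,\frac1{\gamma\ell}\Big\}\ \le\ \mathcal R(W,L,\gamma,\sigma)\ \le\ C\min\Big\{\sigma,\frac1{\gamma\ell}\Big\}.
\]
The lower bound is attained by an instance of \eqref{eq:ipwc} with one action and overlapping segments.
\end{theorem}

The next two theorems concern disjoint segments, with and without similarity constraints.

\begin{theorem}\label{thm:disjoint}
There are absolute constants $c,I_0>0$ with the following property. For all $I\ge I_0$, $0<\sigma\le1$ and $0\le\gamma\le1/12$, some instance of \eqref{eq:ipwc} with disjoint segments, three actions, at most $I$ constraints and slack $\gamma$ has
\[
\mathcal R(G,h)\ge c\min\Big\{\sigma,\ \frac1{\gamma\,\log^*I\,\log\log^*I}\Big\}.
\]
\end{theorem}

\begin{theorem}\label{thm:volume}
For every $J$ and $\gamma>0$ there are $c,C>0$ such that every instance of \eqref{eq:ipwc} with $I\ge2$, disjoint segments, no similarity constraints and slack $\gamma$ has $\mathcal R(G,h)\le C(\log I)^{-c}$.
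\end{theorem}

The lower bounds rest on a recursive construction. A group of customers carries a hidden label. The label determines which constraints are costly for the group, yet the data reveal it only with some small probability $\delta$. We assemble many groups into a larger one, whose label is encoded so that any $d$ of the smaller labels say nothing about it. The new label is then revealed with probability at most $2^{-d}$. Encoding by collisions lets $d$ be exponential in a power of $\log(1/\delta)$, while adding only a negligible number of constraints per customer.

After about $\log^*W$ rounds, the label is invisible in the entire population, but it still changes the optimal profit by a constant factor. The resulting constraints form about $2\log^*W$ layers. Granting slack $\gamma$ in each layer forces us to scale the profits down by a factor of order $\gamma\log^*W$, which matches the upper bound.

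\section{Economic Implications}\label{sec:econ}

LSZ measure the value of individual personalization by comparing IPwC with a segment-level problem (SPwC). That problem has the same constraints, but the customers are partitioned into $K^*$ groups and treated alike within each group. Let $V^{\rm seg}(p)$ be its optimal value.

\begin{corollary}\label{cor:gap}
If the SPwC problem is feasible, the minimax error per variable for estimating $V(p)-V^{\rm seg}(p)$ differs from $\mathcal R(G,h)$ by at most $\sigma\sqrt{K^*/I}$. For any fixed feasible policy $x$, the minimax error per variable for estimating its shortfall $V(p)-p^Tx$ differs from $\mathcal R(G,h)$ by at most $\sigma/\sqrt W$.
\end{corollary}

\begin{proof}
The quantity $|V^{\rm seg}(\hat p)-V^{\rm seg}(p)|$ is at most the sum, over groups $S$ and actions $j$, of $|\sum_{i\in S}(\hat p_i^j-p_i^j)|$. By the Cauchy--Schwarz inequality its mean is at most $\sigma J\sqrt{K^*I}$. Adding or subtracting $V^{\rm seg}(\hat p)$ converts an estimator of either target into an estimator of the other. For the second claim, use $\E|(\hat p-p)^Tx|\le\sigma\sqrt W$.
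\end{proof}

The zero policy is feasible in our hard instances, so their SPwC problems are always feasible. The rates in Theorems~\ref{thm:main} and~\ref{thm:disjoint} therefore apply to the value of personalization whenever $K^*\le I/(\log^*I)^3$. They also apply to the shortfall of an incumbent policy. A new experiment reveals what that policy earns at rate $1/\sqrt W$, but may reveal what it forgoes only at rate $1/\log^*W$.

These are worst-case statements, and they do not imply that any particular estimate is wrong. For example, LSZ predict profits from 27 covariates, which restricts $p$ far more than we do. The theorems show that a useful guarantee needs structure of this kind, in the profits or in the constraints. A large population, a linear number of constraints and generous slack are not enough.

\section{Conclusion}\label{sec:conclusion}

We have determined how accurately the optimal profit of a large constrained targeting problem can be estimated from noisy profit coefficients. With a linear number of constraints and fixed slack, the rate is $1/\log^*W$. With disjoint segments, it is the similarity constraints that make the rate so slow.

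Several questions remain. Our constants are far from optimized, and Algorithm~\ref{alg} enumerates exponentially many candidates, so we have not shown that the rate is attainable in polynomial time. For disjoint segments and a linear number of constraints, our bounds differ by a factor of $\log\log^*I$. We have not determined the rate for disjoint segments with many more constraints than customers. Finally, it would be useful to know which patterns of similarity constraints, such as geographic adjacency, rule out the hierarchies on which the lower bound depends.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Aaronson, S. and Y. Shi (2004). Quantum lower bounds for the collision and the element distinctness problems. \emph{Journal of the ACM} 51.
\item Aliakbarpour, M., T. Gouleakis, J. Peebles, R. Rubinfeld, and A. Yodpinyanee (2019). Towards testing monotonicity of distributions over general posets. \emph{COLT}.
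\item Alon, N., E. Fischer, M. Krivelevich, and M. Szegedy (2000). Efficient testing of large graphs. \emph{Combinatorica} 20.
\item Beck, A. (2017). \emph{First-Order Methods in Optimization}. SIAM.
\item Bogdanov, A., Y. Ishai, E. Viola, and C. Williamson (2016). Bounded indistinguishability and the complexity of recovering secrets. \emph{CRYPTO}.
\item Cai, T. T. and M. G. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Annals of Statistics} 39.
\item Fischer, E., E. Lehman, I. Newman, S. Raskhodnikova, R. Rubinfeld, and A. Samorodnitsky (2002). Monotonicity testing over general poset domains. \emph{STOC}.
\item Gowers, W. T. (1997). Lower bounds of tower type for Szemer\'edi's uniformity lemma. \emph{Geometric and Functional Analysis} 7.
\item Gupta, V., M. Huang, and P. Rusmevichientong (2024). Debiasing in-sample policy performance for small-data, large-scale optimization. \emph{Operations Research} 72.
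\item Gupta, V. and P. Rusmevichientong (2021). Small-data, large-scale linear optimization with uncertain objectives. \emph{Management Science} 67.
\item Ito, S., A. Yabe, and R. Fujimaki (2018). Unbiased objective estimation in predictive optimization. \emph{ICML}.
\item Kato, K. and B. Wang (2026). Minimax rates for estimating optimal transport distances with vanishing separation. arXiv:2611.37713.
\item Kong, W., G. Valiant, and E. Brunskill (2020). Sublinear optimal policy value estimation in contextual bandits. \emph{AISTATS}.
\item Lepski, O., A. Nemirovski, and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields} 113.
\item Lu, H., D. Simester, and Y. Zhu (2023). Optimizing scalable targeted marketing policies with constraints. arXiv:2312.01035.
\item McDiarmid, C. (1989). On the method of bounded differences. \emph{Surveys in Combinatorics}.
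\item Niles-Weed, J. and P. Rigollet (2022). Estimation of Wasserstein distances in the spiked transport model. \emph{Bernoulli} 28.
\item Parnas, M. and D. Ron (2007). Approximating the minimum vertex cover in sublinear time and a connection to distributed algorithms. \emph{Theoretical Computer Science} 381.
\item Smith, J. E. and R. L. Winkler (2006). The optimizer's curse: Skepticism and postdecision surprise in decision analysis. \emph{Management Science} 52.
\item Sun, L. (2021). Empirical welfare maximization with constraints. arXiv:2103.15298.
\item Valiant, G. and P. Valiant (2011). The power of linear estimators. \emph{FOCS}.
\item Viviano, D. and J. Bradic (2024). Fair policy targeting. \emph{Journal of the American Statistical Association} 119.
\item Zhandry, M. (2012). How to construct quantum random functions. \emph{FOCS}.
\end{list}}

\setcounter{equation}{0}\setcounter{subsection}{0}
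\renewcommand{\theequation}{A\arabic{equation}}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\section*{Appendix}

\subsection{Estimating Problems with Bounded Penalties}

For a polynomial $Q$, let $Q^\#$ be obtained by replacing each coefficient by its absolute value. The \emph{influence} of $Q$ is $\max_w\partial_wQ^\#(\one)$. It bounds the total absolute coefficient of the monomials that contain any one variable. For $B\ge1$, put $\tilde p_w=B\sin(p_w/B)$. Then $\tilde p\in[-1,1]^W$ and $\|\tilde p-p\|_1\le W/B$.

\begin{lemma}\label{lem:poly}
If $Q$ has degree at most $d$ and influence at most $D$, there is a statistic $\hat Q$ such that, for all $p\in[-1,1]^W$,
\[
\Pr\big(|\hat Q-Q(\tilde p)|>W/B\big)\le2\exp\Big(-\frac{W}{2D^2B^{2d+2}e^{d^2}}\Big).
\]
\end{lemma}

\begin{proof}
Write $(B\sin(t/B))^k=\sum_{|m|\le k}a_me^{\mathrm imt/B}$, where $\sum_m|a_m|\le B^k$. The real function
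\[
\phi_k(t)=\sum_ma_m\,e^{\sigma^2m^2/(2B^2)}e^{\mathrm imt/B}
\]
satisfies $\E\phi_k(\hat p_w)=\tilde p_w^{\,k}$ and $|\phi_k|\le B^ke^{k^2/2}$. Obtain $\hat Q$ by replacing each monomial $\prod_wp_w^{\alpha_w}$ of $Q$ by $\prod_w\phi_{\alpha_w}(\hat p_w)$. By independence, $\E\hat Q=Q(\tilde p)$. Changing one coordinate of $\hat p$ changes $\hat Q$ by at most $\beta=2DB^de^{d^2/2}$. McDiarmid's (1989) inequality bounds the probability of a deviation larger than $t$ by $2\exp(-2t^2/(W\beta^2))$. Take $t=W/B$.
\end{proof}

\begin{lemma}\label{lem:bounded}
There are positive integers $a$ and $B_0$ with the following property. Let $B\ge B_0$ be an integer. Let $A$ have $W$ columns, at most $BW$ rows, absolute row sums at most $1$, and absolute column sums at most $B$. Let $X\subseteq[0,1]^W$ be a nonempty closed box, $b\in\mathbb R^W$ and $\|c\|_\infty\le3$. Put
\[
U(p)=\max_{x\in X}\Big\{(p+b)^Tx-B\sum_l(A_lx-c_l)^+\Big\}.
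\]
Then some statistic $\hat U$ satisfies $\Pr(|\hat U-U(p)|>5W/B)\le2\exp(-W/\exp_a(B))$ for all $p\in[-1,1]^W$.
\end{lemma}

\begin{proof}
If $|b_w|>B^2+1$, the objective is monotone in $x_w$, in the same direction for every $p\in[-1,1]^W$. We may then shrink that side of $X$ to an endpoint and set $b_w=0$, which changes $U$ by a known constant. So assume $\|b\|_\infty\le B^2+1$.

\emph{Step 1: gradient ascent.} Replace $t^+$ by $\psi(t)=\int_{-\infty}^t\min\{1,B^3u^+\}\,du$. Since $0\le t^+-\psi(t)\le B^{-3}$, this changes $U$ by at most $W/B$. The row and column bounds give $\|A\|_2^2\le B$, so the new concave objective has a $B^5$-Lipschitz gradient. Run projected gradient ascent with step $B^{-5}$ from a fixed point of $X$. After $T$ steps its objective error is at most $B^5W/(2T)$ (Beck 2017, Theorem 10.21). We take $T=B^6$.

One step consists of four layers:
\begin{itemize}\itemsep0pt
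\item the affine map $(p,x)\mapsto(p,x,Ax-c)$;
\item the function $\psi'$ applied to each coordinate of the last block;
\item the affine map $(p,x,u)\mapsto(p,\ x+B^{-5}(p+b-BA^Tu))$;
\item coordinatewise clipping of the second block to $X$.
\end{itemize}
At the end, map $(p,x)$ to $(p+b+x,\ p+b-x,\ Ax-c)$, and apply $t^2/4$, $-t^2/4$ and $-B\psi(t)$ to the three blocks. There are at most $(B+2)W$ outputs, and their sum is within $2W/B$ of $U(p)$.

\emph{Step 2: polynomial approximation.} There are at most $S=5B^6$ layers, and all of their inputs are bounded by $B^2+3$. Each layer is $B^3$-Lipschitz in the maximum norm when its inputs lie in $[-B^3,B^3]$. Replace each univariate function by a Bernstein polynomial that is within $B^{-3S-3}$ of it on this interval. These polynomials have degree $B^{O(S)}$ and absolute coefficient sum $2^{B^{O(S)}}$. By induction, the error after $t$ layers is at most $B^{3t-3S-3}\le B^{-3}$, so the perturbed inputs stay in the interval. The sum $Q$ of the new outputs is a polynomial with $|Q-U|\le3W/B$ on $[-1,1]^W$.

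\emph{Step 3: degree and influence.} Call a polynomial map $\Phi$ \emph{$D$-tame} if every component $\Phi_m$ has degree at most $D$ and satisfies $\Phi_m^\#(\one)\le D$, and if $\sum_m\partial_w\Phi_m^\#(\one)\le D$ for every $w$. Each of our layers is $D_0$-tame for some $D_0=2^{B^{O(S)}}$. For the affine layers this uses both the row and the column bounds on $A$.

Suppose $\Phi$ is $D$-tame with $D\ge D_0$, and $\Psi$ is $D_0$-tame. The coefficients of $(\Psi\circ\Phi)^\#$ are dominated by those of $\Psi^\#\circ\Phi^\#$. The components of the latter have degree at most $D_0D$ and value at most $D_0D^{D_0}$ at $\one$. Moreover,
\[
\sum_m\partial_w(\Psi_m^\#\circ\Phi^\#)(\one)=\sum_k\Big[\sum_m\partial_k\Psi_m^\#\big(\Phi^\#(\one)\big)\Big]\partial_w\Phi_k^\#(\one)\le D_0D^{D_0-1}\cdot D .
\]
Thus $\Psi\circ\Phi$ is $D^{D_0+1}$-tame. It follows that $Q$ has degree and influence at most $D_0^{(D_0+1)^S}$, which is bounded by a fixed number of exponentials of $B$. Apply Lemma~\ref{lem:poly}, and note that $|U(\tilde p)-U(p)|\le W/B$.
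\end{proof}

The lemma remains true if $B_0$ is increased, so we treat $B_0$ as sufficiently large.

\subsection{Proof of the Upper Bound in Theorem~\ref{thm:main}}

Put $a'=a+2+\log^*B_0$ and $R=\lfloor\ell/(a'+2)\rfloor$. If $\gamma R<1$, then $\gamma\ell<2(a'+2)$, and the in-sample bound $\sigma\le1$ proves the claim. Assume $\gamma R\ge1$. Then
\[
\log^*B_{R+1}=\log^*B_1+(a+1)R\le\log^*(L/W)+a'R<\log^*W,
\]
so $B_{R+1}\le W$. It suffices to show that Algorithm~\ref{alg} has error at most $13/(\gamma R)$.

\emph{Approximation.} We claim that
\begin{equation}\label{eq:sandwich}
V(p)\le\min_r\min_{\hat y}\max_\xi U_{r,\hat y,\xi}(p)\le V(p)+\frac{6W}{\gamma R}.
\end{equation}
Every $x$ allowed in \eqref{eq:U} satisfies
\begin{equation}\label{eq:g}
g_l(x)\le G_lx-h_l\le g_l(x)+2m_l+2/R .
\end{equation}
For the first inequality in \eqref{eq:sandwich}, take an optimal $x$ in \eqref{eq:lp} and let $\xi$ round its heavy coordinates. By \eqref{eq:g} the penalty vanishes, and $-\hat y^T(Gx-h)\ge0$.

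For the second, take $y$ as in \eqref{eq:dual}. Each price and each column norm lies in $(B_r,B_{r+1}]$ for at most one $r$. Hence, for some $r\le R$,
\[
\sum_{l:\,B<y_l\le B'}y_l+\sum_ly_lm_l\le\frac{2\|y\|_1}{R}\le\frac{2W}{\gamma R}.
\]
Set $\hat y_l=\lfloor y_l\rfloor$ if $y_l>B'$, and $\hat y_l=0$ otherwise. Since $\|y\|_1\le RW\le BW$, we have $\hat y\in\mathcal Y_r$. Also $y-\hat y\ge0$, and $y_l-\hat y_l\le B$ unless $B<y_l\le B'$. By \eqref{eq:dual}, \eqref{eq:g} and $g_l\le2$, for every $\xi$ and every allowed $x$,
\begin{align*}
p^Tx-\hat y^T(Gx-h)&\le V(p)+(y-\hat y)^T(Gx-h)\\
&\le V(p)+B\sum_lg_l(x)^++2\sum_{B<y_l\le B'}y_l+2\sum_ly_lm_l+\frac{2\|y\|_1}{R}.
\end{align*}
This proves \eqref{eq:sandwich}.

\emph{Estimation.} Up to the known constant $\hat y^Th$, each $U_{r,\hat y,\xi}$ has the form in Lemma~\ref{lem:bounded}, with $A$ the light part of $G$. A vector in $\mathcal Y_r$ is determined by its support and its set of positive partial sums. Each of these is a subset of size at most $s$ of a set of size at most $BW$, and there are at most $(eBW/s)^s\le(3B')^s$ such subsets. There are at most $L/B'\le s$ heavy columns. Writing $E_r=\exp_a(B_r)$, so that $B'=2^{E_r}$, we obtain
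\[
|\mathcal Y_r|\,|\mathcal X_r|\le(3B')^{3s}\le\exp\big(W/(2E_r)\big).
\]
By a union bound, all of the estimates $\hat U$ are within $5W/R$ of their targets, except with probability $2R\exp(-W/(2E_R))$. This probability is at most $1/R$, because $W\ge2^{E_R}$ and $E_R\ge\max\{R,B_0\}$. Minima and maxima preserve uniform error bounds, and the clipped output never errs by more than $2W$. The error per variable is therefore at most $6/(\gamma R)+5/R+2/R\le13/(\gamma R)$. \qed

\subsection{Construction for the Lower Bounds}

We write $[n]=\{1,\dots,n\}$. The first lemma is a dual form of Zhandry's (2012) small-range argument.

\begin{lemma}\label{lem:collision}
Let $d,r,N$ be positive integers with $d\le N$ and $\zeta=8d^4/r\le1$. There are distributions $\mu_{\rm col}$ and $\mu_{\rm inj}$ on functions $f:[N]\to[N^3]$ under which the values at any $d$ points have the same joint law, and such that
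\[
\mu_{\rm col}(f\text{ takes more than }r\text{ values})\le\zeta,\qquad\mu_{\rm inj}(f\text{ is not injective})\le\zeta+1/N .
\]
\end{lemma}

\begin{proof}
Let $\nu_k$ be the law of $g_2\circ g_1$, where $g_1:[N]\to[k]$ and $g_2:[k]\to[N^3]$ are independent uniform functions. Let $\nu_\infty$ be the uniform law. Let $\mathcal H$ be the span of the functions of $f$ that depend on its values at only $d$ points.

On $d$ given points, $g_1$ induces a given partition with $t$ blocks with probability $k(k-1)\cdots(k-t+1)/k^d$. The blocks then receive independent uniform values. Hence for $\phi\in\mathcal H$ there is a polynomial $P$ of degree at most $d$ with $\E_{\nu_k}\phi=P(1/k)$ for all $k\ge1$, and $\E_{\nu_\infty}\phi=P(0)$.

Suppose $|\phi|\le1$. Put $\beta=1/(2d^2)$, and let $\|\cdot\|$ be the maximum norm on $[0,\beta]$. Markov's inequality for polynomials gives $\|P'\|\le(2d^2/\beta)\|P\|=\|P\|/\beta^2$. Every point of the interval is within $\beta^2/2$ of some $1/k$ in the interval, so $\|P\|\le1+\|P\|/2$. Thus $\|P\|\le2$ and $|P(1/r)-P(0)|\le2/(\beta^2r)=\zeta$.

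By the Hahn--Banach theorem, some signed measure $\chi$ with $\|\chi\|_1\le\zeta$ agrees with $\nu_r-\nu_\infty$ on $\mathcal H$. Its positive and negative parts have equal mass, because $1\in\mathcal H$. Normalize $\nu_r+\chi^-$ and $\nu_\infty+\chi^+$ to obtain $\mu_{\rm col}$ and $\mu_{\rm inj}$. Finally, a uniform function fails to be injective with probability at most $1/N$.
\end{proof}

The second lemma adapts the construction of Fischer et al.\ (2002). It gives a code in which each codeword can be distinguished from all the others on very short lines.

\begin{lemma}\label{lem:code}
Let $\Sigma$ be a finite set with $|\Sigma|\ge2$, let $q\ge2$ and $m\ge4q^2\ln|\Sigma|$ be integers, and let $\Omega=(\mathbb Z/qm\mathbb Z)^m$. There are vectors $v_s\in\{\pm1\}^m$ and maps $c_s:\Omega\to[q]$, for $s\in\Sigma$, with the following property. For all $s'\ne s$ and $\omega\in\Omega$, the maps $c_s$ and $c_{s'}$ agree on at most two of the $q$ distinct points $\omega+tv_s$, $0\le t<q$.
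\end{lemma}

\begin{proof}
For independent uniform sign vectors, $\Pr(|v_s^Tv_{s'}|>m/q)\le2e^{-m/(2q^2)}\le2/|\Sigma|^2$. So we can choose the vectors with $|v_s^Tv_{s'}|\le m/q$ for all $s\ne s'$. Put
\[
c_s(\omega)=1+\big\lfloor(v_s^T\omega\bmod qm)/m\big\rfloor .
\]
Along the given points, the inner product with $v_s$ advances in steps of $m$, so $c_s$ takes $q$ different values. The inner product with $v_{s'}$ stays in an arc of length less than $m$, so $c_{s'}$ takes at most two values.
\end{proof}

A \emph{circuit} has inputs in $[0,1]$, followed by layers of gates. Each gate is the maximum of finitely many \emph{terms}, and each term is the mean of a set of nodes in the previous layer. All node values lie in $[0,1]$. The \emph{length} of the circuit is the sum of the sizes of all its terms. Define
\[
q_j=100(j+1)^2,\qquad\varepsilon_j=\sum_{k<j}\frac3{q_k}<\frac1{20},\qquad\tau_0=1000,\quad\tau_{j+1}=2^{\tau_j},\qquad\delta_j=2^{-\tau_j^{10}} .
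\]

\begin{proposition}\label{prop:module}
For each $j\ge0$ there are an integer $n_j$ and a circuit of depth $2j$ with $100n_j$ inputs and outputs $F_1,\dots,F_{q_j}$. There are also distributions $\pi_1,\dots,\pi_{q_j}$ on vectors $z\in\{0,1\}^{100n_j}$ with exactly $n_j$ ones. For every label $b\in[q_j]$, they satisfy:
\begin{enumerate}
\item[(i)] $\E_{z\sim\pi_b}\max_x\{z^Tx/n_j-F_b(x)\}\le\varepsilon_j$.
\item[(ii)] $\E_{z\sim\pi_b}\max_x\{z^Tx/n_j:\ F_{b'}(x)\le\varepsilon_j\text{ for all }b'\ne b\}\ge1-\varepsilon_j$.
\item[(iii)] If $0\le\theta\le\sigma\delta_0/100$ and $z\sim\pi_b$, then an observation from $N(\theta z,\sigma^2\mathrm{Id})$ has law $(1-\delta_j)\mathbb Q+\delta_j\mathbb Q_b$, where $\mathbb Q$ and $\mathbb Q_b$ are probability measures and $\mathbb Q$ does not depend on $b$.
\item[(iv)] The length is at most $102n_j$, and $n_j\le2^{2\tau_{j-1}^9}$ if $j\ge1$. Every output is a maximum of means of sets of inputs, and all of these sets have the same size.
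\end{enumerate}
\end{proposition}

We call this object a level-$j$ \emph{module}. By (i), capping the output of the true label caps the profit. By (ii), capping the other outputs costs almost nothing. By (iii), the data rarely reveal which label is true. Both maxima are nonnegative, because $x=0$ is allowed.

\begin{proof}
For $j=0$, take $n_0=1$ and $F_b(x)=x_b$, and let $\pi_b$ be the point mass at the $b$th unit vector. Each of the 100 observation laws is within total variation distance $\theta/\sigma$ of $N(0,\sigma^2\mathrm{Id})$. The minimum of their densities therefore has mass at least $1-\delta_0$. This gives (iii), and the other properties are immediate.

For the inductive step, write $q=q_j$, $q'=q_{j+1}$ and $\tau=\tau_j$, so that $q\le q'\le\tau$. Set
\[
d=2^{10\tau},\quad r=2^{42\tau},\quad N=q^2r,\quad\Sigma=[N^3]^{q'},\quad m=\tau^5,\quad M=2^{\tau^8}.
\]
Both failure probabilities in Lemma~\ref{lem:collision} are at most $2^{-\tau}$. Since $N\le2^{43\tau}$ and $\log_2|\Sigma|\le129\tau^2$, Lemma~\ref{lem:code} applies, and $|\Omega|\le2^{\tau^6}$.

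\emph{The circuit.} Take disjoint level-$j$ modules, called children, indexed by $(i,\omega,\rho)\in[N]\times\Omega\times[M]$. There are at most $2^{\tau^9}$ of them. The first new layer consists of the gates
\[
Y(i,\omega,a)=\max_{\rho\in[M]}F_a^{(i,\omega,\rho)},\qquad a\in[q].
\]
For $b\in[q']$, the new output $F_b$ is the maximum of the terms
\begin{equation}\label{eq:term}
\frac1{q^2}\sum_{k=1}^q\sum_{t=0}^{q-1}Y\big(i_k,\ \omega_k+tv_{s_k},\ c_{s_k}(\omega_k+tv_{s_k})\big).
\end{equation}
Here $i_1,\dots,i_q\in[N]$ are distinct, $\omega_1,\dots,\omega_q\in\Omega$ are arbitrary, and $s_1,\dots,s_q\in\Sigma$ all have the same $b$th coordinate.

\emph{The distribution $\pi_b$.} Draw independent functions $f_1,\dots,f_{q'}$, with $f_b\sim\mu_{\rm col}$ and all others drawn from $\mu_{\rm inj}$. Put $s(i)=(f_1(i),\dots,f_{q'}(i))\in\Sigma$. Give child $(i,\omega,\rho)$ the label $c_{s(i)}(\omega)$. Given these labels, draw the children's vectors independently from their level-$j$ distributions, and concatenate them. Note that $z^Tx/n_{j+1}$ is the mean of the corresponding quantities for the children.

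\emph{Property (i).} Suppose $f_b$ takes at most $r$ values. Then all but $rq=N/q$ elements of $[N]$ can be partitioned into sets of size $q$ on which $f_b$ is constant. Choose one of these sets uniformly as $\{i_1,\dots,i_q\}$, take $s_k=s(i_k)$, and choose each $\omega_k$ uniformly. This gives a random term of $F_b$. Its expectation is the mean of $Y(i,\omega,c_{s(i)}(\omega))$ over all $\omega$ and all covered $i$. Hence, for every $x$,
\[
F_b(x)\ge\mean_{i,\omega}Y\big(i,\omega,c_{s(i)}(\omega)\big)-\frac1q\ge\mean_{i,\omega,\rho}F^{(i,\omega,\rho)}_{c_{s(i)}(\omega)}(x)-\frac1q .
\]
The maximum in (i) is therefore at most $1/q$ plus the mean of the children's maxima. If $f_b$ takes more than $r$ values, it is at most $1$. Its expectation is at most $\varepsilon_j+1/q+2^{-\tau}\le\varepsilon_{j+1}$.

\emph{Property (ii).} Suppose $f_{b'}$ is injective for all $b'\ne b$, which has probability at least $1-q'2^{-\tau}\ge1-1/q$. In each child, use a maximizer from (ii) for that child's label. Then $Y(i,\omega,a)\le\varepsilon_j$ unless $a=c_{s(i)}(\omega)$.

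Consider a term \eqref{eq:term} of $F_{b'}$ with $b'\ne b$. Since $f_{b'}$ is injective, $s_k=s(i_k)$ holds for at most one $k$. For every other $k$, Lemma~\ref{lem:code} shows that at most two values of $t$ give a summand larger than $\varepsilon_j$. So at most $3q$ of the $q^2$ summands exceed $\varepsilon_j$, and $F_{b'}(x)\le\varepsilon_j+3/q=\varepsilon_{j+1}$. The expectation in (ii) is thus at least $(1-1/q)(1-\varepsilon_j)\ge1-\varepsilon_{j+1}$.

\emph{Property (iii).} By induction, we can generate the observation as follows. Mark each child with probability $\delta_j$, independently of everything else. An unmarked child produces a draw from $\mathbb Q$, and a marked child with label $a$ produces a draw from $\mathbb Q_a$. Condition on a marked set of size at most $d$. The observation then depends on $f_1,\dots,f_{q'}$ only through their values at $d$ or fewer fixed points. By Lemma~\ref{lem:collision} and independence, its conditional law does not depend on $b$. The probability that more than $d$ children are marked is at most
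\[
\big(2^{\tau^9}\delta_j\big)^{d+1}\le2^{-d}=\delta_{j+1}.
\]

\emph{Property (iv).} The first new layer adds length $q$ per child. The second has length at most $q'q^2(N|\Sigma||\Omega|)^q\le2^{3\tau^7}\le M$, which is at most one per child. So the ratio of length to $n_j$ grows by at most $(q_j+1)/n_j$. This increment is $101$ for $j=0$, and at most $(\tau_{j-1}+1)2^{-\tau_{j-1}^8}$ for $j\ge1$. The increments sum to less than $102$. Next, $\log_2n_{j+1}\le\sum_{k\le j}\tau_k^9\le2\tau_j^9$. Finally, the $q^2$ gates in \eqref{eq:term} depend on disjoint sets of inputs. A mean of maxima is the maximum, over all choices, of the means, and this gives the last assertion.
\end{proof}

\subsection{Proof of the Lower Bound in Theorem~\ref{thm:main}}\label{app:lower}

\emph{Choice of level.} Let $H$ be the least integer with $2^{\tau_H^{10}}\ge W$. For large $W$ we have $H\ge1$. By minimality, $n_H\le W^{2/\tau_{H-1}}\le W^{1/500}$ and $\tau_H\le W$. Since $\log^*\tau_j=j+4$, it follows that $H\le\log^*W-4$. Take $T=\lfloor W/(10^4n_H)\rfloor$ disjoint level-$H$ modules. Then
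\[
W/(2\cdot10^4)\le Tn_H\le W/10^4\qquad\text{and}\qquad T\delta_H\le10^{-4}.
\]

\emph{Trading depth for constraints.} Let $j=\min\{H,(\log^*(L/W)-7)^+\}$. If $j\ge1$, use Proposition~\ref{prop:module}(iv) to replace every level-$j$ submodule by a single layer that computes the same outputs. This layer needs at most $q_j2^{100n_j}\le\tau_{j+2}\le L/W$ terms. Whether or not $j\ge1$, the resulting circuit has depth
\[
\Lambda\le2(H-j)+1\le7\ell .
\]
It has at most $202Tn_H$ nodes and at most $(102+L/W)Tn_H$ terms.

\emph{The targeting problem.} Put $\kappa=12\gamma\le1$ and $\theta=\min\{\sigma\delta_0/100,\ 1/(\kappa\Lambda)\}$. Create one customer for each node and one further customer $u$. The remaining customers, who number at least $W/2$, form a pool $P$. The input customers have profit vector $\theta z$, each pool customer has profit $-1$, and all others have profit $0$. Impose
\begin{equation}\label{eq:rows}
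\mean_{v\in S}x_v\le x_g+\kappa x_u\quad\text{for each gate $g$ and each of its terms $S$}.
\end{equation}
Also impose $x_u\le\mean_{v\in P}x_v$, and $x_g\le1/2$ for the gate $g=F_1$ of each of the $T$ modules.

Constraint \eqref{eq:rows} is of type Similarity II, between the segments $S$ and $\{g,u\}$, with ratio $2$, weight $d_u=\kappa$, and all other weights $1$. The other constraints are of types Similarity I and Volume I. There are at most $L$ rows, and each has $\ell_1$ norm at most $3$ before scaling. The policy that equals $0$ on the circuit, $1/2$ at $u$, and $1$ on the pool shows that the slack is at least $\gamma$.

\emph{Two priors.} For $b\in\{1,2\}$, let $\Pi_b$ draw the vectors $z$ of the $T$ modules independently from $\pi_b$. Put $Z=\theta Tn_H$.

Consider any feasible policy. By induction on the layers, the variable of a gate in layer $k$ is at least the value of that gate at the input variables, minus $k\kappa x_u$. So every module satisfies $F_1\le1/2+\Lambda\kappa x_u$. Let $\eta$ be the mean, over modules, of the maximum in Proposition~\ref{prop:module}(i) with $b=1$. The policy earns at most
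\[
Z(1/2+\eta+\Lambda\kappa x_u)-|P|\,x_u\le Z(1/2+\eta),
\]
because $Z\Lambda\kappa\le Tn_H\le|P|$. Under $\Pi_1$ we have $\eta\ge0$ and $\E\eta\le1/20$. Hence $V(p)\le0.7Z$ with probability at least $3/4$.

Under $\Pi_2$, give the inputs the maximizers from Proposition~\ref{prop:module}(ii), give each gate its value, and set $u$ and the pool to zero. This policy is feasible, since $F_1\le\varepsilon_H<1/2$. It earns $Z(1-\eta')$, where $\eta'\ge0$ and $\E\eta'\le1/20$. Hence $V(p)\ge0.8Z$ with probability at least $3/4$.

\emph{Conclusion.} By Proposition~\ref{prop:module}(iii), the laws of $\hat p$ under the two priors are within total variation distance $T\delta_H\le10^{-4}$. For any estimator $\hat V$, the test that compares $\hat V$ with $0.75Z$ therefore has error probabilities summing to at least $0.99$. So the probabilities of the event $|\hat V-V(p)|\ge0.05Z$ under the two priors sum to at least $0.49$. Under one of the priors, $\E|\hat V-V(p)|\ge Z/100$. Consequently
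\[
\mathcal R(G,h)\ge\frac{\theta}{2\cdot10^6}\ge c\min\Big\{\sigma,\frac1{\gamma\ell}\Big\}.\tag*{$\square$}
\]

\subsection{Proof of Theorem~\ref{thm:disjoint}}

Put $W=3I$ and take $H$, $T$ and $\kappa$ as in Section~\ref{app:lower}, without replacing any submodules. Compute each term of size $k\ge2$ by a balanced binary tree of weighted averages, adding a node for each intermediate average. Every node $g$ other than an input is now a maximum of \emph{binary terms} $\alpha v+(1-\alpha)v'$. A term of size one has $\alpha=1$ and no second argument, and inputs occur only in such terms. There are at most $102Tn_H$ binary terms and $304Tn_H$ nodes. The longest path has length
\[
\Lambda\le\sum_{j<H}\big(1+\lceil\log_2q_j^2\rceil\big)=O(\log^*I\,\log\log^*I).
\]

For each node $v$, create customers $v_1$ and $v_2$ with weights $d_{v_1}=(1,0,0)$ and $d_{v_2}=(0,1,0)$. For each binary term of a node $g$, create a customer $t$ with $d_t=(\alpha,1-\alpha,-\kappa)$. Each of these customers is a segment. The remaining customers, who number at least $I/2$, form one segment $P$. For each binary term, impose
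\begin{align*}
&x^1_{v_1}\le x^1_t,\qquad x^2_{v'_2}\le x^2_t,\qquad x_t^3\le\mean_{i\in P}x_i^3&&\text{(Similarity I)},\\
&d_t^Tx_t\le x^1_{g_1},\qquad d_t^Tx_t\le x^2_{g_2}&&\text{(Similarity II)},
\end{align*}
omitting the second constraint if there is no second argument. Impose $x^1_{g_1}\le1/2$ for the gate $g=F_1$ of each module. We set $M_i=3$, so that the Targeting constraints are vacuous. There are at most $511Tn_H\le I$ rows.

Set the node customers to $0$, the term customers to $(\kappa/4,\kappa/4,1/2)$, and the pool to $(0,0,1)$. Before scaling, every row then has slack at least $\kappa/4$ and norm at most $3$. So the system has slack $\gamma$.

Define $\theta$ as before, with the new value of $\Lambda$. For an input $v$, let $p^1_{v_1}=\theta z_v$. Let $p_i^3=-1$ for $i\in P$, and let all other profits be zero. In a feasible policy, put $x_u=\mean_{i\in P}x_i^3$. By induction, if $g$ is a node other than an input and has depth $k$, then both $x^1_{g_1}$ and $x^2_{g_2}$ are at least the value of $g$ at the inputs $(x^1_{v_1})$, minus $k\kappa x_u$.

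Conversely, any input vector with $F_1\le1/2$ in every module extends to a feasible policy with $x_u=0$. Give $x^1_{v_1}$ and $x^2_{v_2}$ the value of $v$, give the first two actions of each term customer the values of its arguments, and set all other variables to zero. These are the only two facts about the constraints that were used in the last two steps of Section~\ref{app:lower}. Those steps give $\mathcal R(G,h)\ge\theta/(2\cdot10^6)$. \qed

\subsection{Proof of Theorem~\ref{thm:volume}}

Implicit constants in this proof depend only on $J$ and $\gamma$. Let $B\ge2$. The problem separates by segment, so $V=\sum_kV_k$. In segment $k$, dualize the volume constraints, of which there are at most $2J+2$, and keep the Targeting and Feasibility constraints. As in \eqref{eq:dual}, the optimal prices satisfy $\|y\|_1\le J|S_k|/\gamma$. Minimizing over such $y\ge0$ gives
\[
\frac{V_k(p)}{|S_k|}=\min_y\Phi_{k,y}(p),\qquad\Phi_{k,y}(p)=\Phi_{k,y}(0)+\mean_{i\in S_k}\phi_{i,y}(p_i).
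\]
Here $|\Phi_{k,y}|\le J+2J/\gamma$, and each $\phi_{i,y}$ vanishes at $0$ and is $1$-Lipschitz in $\ell_1$. Moving $y$ by $|S_k|/B$ in $\ell_1$ changes $\Phi_{k,y}$ by at most $2/B$. At this cost, we can restrict $y$ to a net of $B^{O(1)}$ points.

Approximate each $\phi_{i,y}$ to within $1/B$ by a multivariate Bernstein polynomial. Do the same for the minimum of $B^{O(1)}$ arguments, each bounded by $J+2J/\gamma+1$. These polynomials have degree $B^{O(1)}$ and absolute coefficient sum $2^{B^{O(1)}}$. Compose them, multiply by $|S_k|$, and sum over $k$. The result is a polynomial $Q$ of degree $B^{O(1)}$ with $|Q-V|\le4W/B$ on $[-1,1]^W$.

The influence of $Q$ is $2^{B^{O(1)}}$. Indeed, each variable belongs to one segment, and in the chain rule the factor $|S_k|$ cancels against the factor $1/|S_k|$ in the mean. By Lemma~\ref{lem:poly}, we can estimate $V(p)$ to within $6W/B$, except with probability $2\exp(-W2^{-B^{O(1)}})$. Clip the estimate to $[-W,W]$ and take $B=(\log I)^c$ for a sufficiently small $c>0$. Bounded values of $I$ are absorbed into the constant $C$. \qed

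\end{document}
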